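# Restoring balance with neighbours: exact asymptotics of linear classifiers trained with SMOTE

Claude

*Autonomous unpublished manuscript*

## Abstract

Class imbalance is often mitigated by SMOTE, which interpolates between minority examples and their nearest neighbours. Loffredo, Pastore, Cocco and Monasson obtained a replica formula for Support Vector Machines trained on imbalanced data, allowing for random deletion and duplication of examples. We prove a formula that also covers SMOTE, whose training points are coupled by a graph computed from the data. It holds when dimension and sample size are proportional, for Gaussian data and for categorical data with independent sites, provided that the neighbours do not concentrate on a few hubs. The energetic term becomes a convex problem on a random tree, and a new order parameter appears, tied to the third moments of the data. As a consequence, means and covariances no longer determine performance. We exhibit categorical data on which SMOTE is worse than chance, although it is better than chance on Gaussian data with the same first two moments.

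## 1. Introduction

A classifier trained on many negative and few positive examples tends to neglect the positive class. The simplest remedies delete negative examples or duplicate positive ones. A widely used alternative, SMOTE (Chawla et al., 2002), creates new positive examples on the segments that join existing ones to their nearest neighbours.

Loffredo et al. (2024, Proposition 2.1) used the replica method to characterize a linear classifier trained with the hinge loss on imbalanced high-dimensional data. They deduced the effect of any mixture of random undersampling and duplication, and studied more elaborate samplers numerically. Their calculation averages over the examples one at a time. This is not possible with SMOTE, where each synthetic point couples two examples and the choice of the pair depends on all the data.

In this work we remove this restriction, with rigorous proofs.

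**Summary of the main results.** In Sec. 2 we determine the limits of the training loss, the order parameters and the test metrics under any mixture of undersampling, duplication and SMOTE (Theorem 2.1). Without synthetic points, the formula reduces to that of Loffredo et al. The main step is a decoupling result. Inside the neighbour search, the inner products between examples can be replaced by independent Gaussian variables, whereas the norms must stay correlated with the data.

In Sec. 3 we evaluate the formula at large margin. This quantifies the noise that SMOTE adds compared with duplication, and shows that third moments can reverse the direction of the classifier.

**Related works.** For independent examples, exact asymptotics are proved for Gaussian mixtures by Loureiro et al. (2021) and, with a focus on imbalance, by Lyu et al. (2025). Montanari & Saeed (2022) and Dandi et al. (2023) prove Gaussian universality, and Yaakoubi et al. (2026) and Zhang et al. (2026) describe non-Gaussian limits. The closest result for dependent examples is due to Mallory et al. (2025). They treat block dependence, finite-range dependence and some mixing processes, with applications to augmentations of single examples. In their setting the dependence structure is fixed in advance, while here it is a function of the data.

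On SMOTE, Blagus & Lusa (2013) give moment calculations and experiments in high dimension. Ahmad et al. (2025) and Xia & Klusowski (2026) prove excess risk bounds, which do not identify the limit in the proportional regime. Radovanović et al. (2010) explain that points near the centre of the data become hubs of the neighbour graph, and Suzuki et al. (2013) propose centring as a remedy. The Poisson weighted infinite tree is described by Aldous & Steele (2004), and appears as a high-dimensional limit in Holroyd et al. (2017).

Our proofs borrow several techniques:

- Lindeberg replacement (Chatterjee, 2006), with $\ell^1$ bounds on derivatives as in Chernozhukov et al. (2013);
- polynomial approximation of cavity averages (Montanari & Saeed, 2022);
- removal of one feature at a time (El Karoui, 2018);
- Gaussian min-max comparison with Moreau envelopes (Thrampoulidis et al., 2015, 2018).

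*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $L,\ Q$ | number of sites, dimension of a site |
| $P,\ N,\ \alpha^\pm$ | class sizes, limits of $P/L$ and $N/L$ |
| $\mathbf M,\ \boldsymbol\delta,\ C$ | centre, shift between classes, covariance |
| $\mathbf J,\ b,\ \kappa,\ \lambda$ | weights, bias, margin, regularization |
| $k,\ h,\ \boldsymbol\gamma$ | number of neighbours, spread of the norms, skewness vector |
| $H$ | upper tail of the standard normal law |

## 2. Theoretical setting

We observe $P$ positive and $N$ negative independent examples in $\mathbb R^{L\times Q}$,
$$\mathbf s_\mu=\mathbf M+\frac{y_\mu\boldsymbol\delta}{2\sqrt L}+\mathbf z_\mu ,\qquad y_\mu=\pm1 .$$
We let $L\to\infty$ with $Q$ fixed, $P/L\to\alpha^+>0$ and $N/L\to\alpha^->0$.

**(A1)** The blocks $z_1,\dots,z_L\in\mathbb R^Q$ of $\mathbf z$ are independent, centred and uniformly sub-Gaussian. Their laws may depend on the site, the class and $L$. The covariance $C$ of the positive class satisfies $\operatorname{tr}C^2\gtrsim L$, and that of the negative class is $C+o(1)$ in operator norm. Moreover, $\|\boldsymbol\delta\|^2=O(L)$ and $\max_i|\delta_i|=o(\sqrt L)$.

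This includes one-hot categorical data with independent sites. After a rotation, it also includes Gaussian data with bounded, non-diagonal covariance.

Each example is kept with a multiplicity $c_\mu\in[0,R]$. Each positive example is also the *seed* of $n_\mu\le R$ synthetic points $(1-u)\mathbf s_\mu+u\,\mathbf s_\nu$. Independently for each synthetic point, $u$ is uniform on $[0,1]$ and the *partner* $\nu$ is uniform among the $k$ nearest positive neighbours of $\mu$. Ties are broken by index. The pairs $(c_\mu,n_\mu)$ are independent of each other and of the data, with a fixed law in each class and $\mathbb Ec>0$.

Put $\Delta(\mathbf s)=\mathbf J\cdot(\mathbf s-\mathbf M)/\sqrt L-b$, where subtracting $\mathbf M$ only reparametrizes the bias. Let $X_\mu=y_\mu\Delta(\mathbf s_\mu)$ and $\ell(X)=(\kappa-X)_+$. For $\kappa,\lambda>0$, the SVM minimizes
$$\mathcal L(\mathbf J,b)=\mathcal F(X)+\frac\lambda2\|\mathbf J\|^2,\qquad
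\mathcal F(X)=\sum_\mu c_\mu\ell(X_\mu)+\sum_{(\mu,\nu,u)}\ell\big((1-u)X_\mu+uX_\nu\big),$$
where the last sum runs over the synthetic points.

Neighbours are defined either by Euclidean distance, or by cosine similarity after subtracting the empirical mean of the positive class. Set
$$g_{\mu\nu}=\frac{\mathbf z_\mu\cdot\mathbf z_\nu}{\sqrt{\operatorname{tr}C^2}},\qquad
a_\nu=\frac{\|\mathbf z_\nu\|^2-\operatorname{tr}C}{2\sqrt{\operatorname{tr}C^2}} .$$
The Euclidean neighbours of $\mu$ are the points with the largest *base scores* $g_{\mu\nu}-a_\nu$. For cosine similarity we set $a_\nu=0$ instead. With expectations in the positive class, define
$$h^2=\mathbb Ea^2,\qquad \boldsymbol\gamma=\frac{\sqrt L}{h}\,\mathbb E[a\,\mathbf z],\qquad C_\perp=C-\frac{\boldsymbol\gamma\boldsymbol\gamma^\top}{L}\succeq0,$$
with $\boldsymbol\gamma=0$ if $h=0$. By (A1), $h$ is bounded. Let $t$ solve $H(t)=k/P$.

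**(A2)** The number $k$ is fixed or tends to infinity. Either (i) $k/P\to0$ and $ht\to\tau<\infty$, or (ii) $k/P$ has a limit in $(0,1)$ and $h$ converges.

For cosine similarity, or for data whose centred norm is constant, every such growth of $k$ is allowed. The attractiveness of a point with $a=h\zeta$ is
$$w(\zeta)=\lim_{L\to\infty}\frac{H\big(t\sqrt{1+h^2}+h\zeta\big)}{H(t)} .$$
In case (i), $w(\zeta)=e^{-\tau\zeta-\tau^2/2}$. In both cases, $\mathbb Ew(\zeta)=1$ for standard normal $\zeta$.

**(A3)** With $\Gamma=(\boldsymbol\delta,\boldsymbol\gamma)$, the quantities $L^{-1}\operatorname{tr}f(C_\perp)$ and $L^{-1}\Gamma^\top f(C_\perp)\Gamma$ converge for every continuous $f$.

This last condition always holds along a subsequence.

### 2.1. Statistical mechanics of the resampled problem

**Theorem 2.1.** *Assume (A1)–(A3), and let $\mathcal S$ and $\mathcal E$ be given by (2) and (3) below. Then, in probability,*
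$$\frac1L\min\mathcal L\ \longrightarrow\ \mathcal V=\min_{\sigma,p\ge0;\ r,m,b\in\mathbb R}\big[\mathcal S(\sigma,r,m,p)+\mathcal E(\sigma,r,m,b,p)\big].\tag{1}$$
*Take a minimizer with the least $\sigma$, and put $q=\sigma^2+m^2$. The values $\sigma,r,m,p$ are uniquely determined. Every $(\hat{\mathbf J},\hat b)$ that minimizes $\mathcal L$ up to $o_{\mathbb P}(L)$ satisfies, in probability,*
$$\frac{\boldsymbol\delta\cdot\hat{\mathbf J}}L\to r,\qquad\frac{\boldsymbol\gamma\cdot\hat{\mathbf J}}L\to m,\qquad\frac{\hat{\mathbf J}^\top C\hat{\mathbf J}}L\to q,\qquad\frac{\lambda\|\hat{\mathbf J}\|^2}{2L}\to\mathcal S .$$
*If $q>0$, then $b$ is also unique and $\hat b\to b$. In that case the law of $\Delta$ on a test point of class $\pm$, given the training set, converges weakly in probability to*
$$\mathcal N\Big(\pm\frac r2-b,\ q\Big).$$

The proof occupies Appendices A–C.

Let $A=\lambda I+\hat xC_\perp$, $T(\hat x)=\lim L^{-1}\operatorname{tr}(A^{-1}C_\perp)$ and $U(\hat x)=\lim L^{-1}\Gamma^\top A^{-1}\Gamma$. The entropic term is
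$$\mathcal S=\sup_{\hat x\ge0;\ \hat r,\hat m}\Big\{\hat rr+\hat mm-\frac12(\hat r,\hat m)U(\hat x)(\hat r,\hat m)^\top+\frac{p^2}{2T(\hat x)}-\frac{\hat x\sigma^2}2\Big\}.\tag{2}$$
The energetic term is
$$\mathcal E=\sup_{x>0}\Big\{\alpha^+e_+(x)+\alpha^-e_-(x)-\frac{p^2}{2x}\Big\}.\tag{3}$$
With $\xi$ standard normal, the negative class contributes
$$e_-(x)=\mathbb E\min_v\Big[\frac{v^2}{2x}+c\,\ell\Big(\frac r2+b+\sqrt{\sigma^2+m^2}\,\xi+v\Big)\Big].$$

The positive class is represented by a random tree with root $o$. Each vertex carries a pair $(c,n)$ and standard normal marks $\zeta,\xi$. These are independent, apart from the biases stated below.

- **Fixed $k$.** Take the Poisson weighted infinite tree, in which the lengths of the edges from a vertex to its children form a rate-one Poisson process on $(0,\infty)$. Each vertex ranks all adjacent vertices $\nu$ by increasing $\text{length}/w(\zeta_\nu)$, and draws its partners uniformly among the first $k$.
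- **Growing $k$.** Each synthetic point has a new vertex as partner, whose mark $\zeta$ has density $w$ with respect to the normal law. A vertex with mark $\zeta$ is also chosen by $\mathrm{Poisson}(w(\zeta)\,\mathbb En)$ new seeds. Their pairs $(c,n)$ are size-biased by $n$, and each has $n-1$ further synthetic points.

Keep only the seed–partner edges, marked by their direction and their coefficient $u$. A *local rule* assigns to every vertex $\mu$ a number $v_\mu$, by applying one bounded measurable function to the marked ball of some fixed radius around $\mu$. Then
$$e_+(x)=\inf_{v\ \mathrm{local}}\mathbb E\Big[\frac{v_o^2}{2x}+c_o\ell(X_o)+\sum_{(o,\nu,u)}\ell\big((1-u)X_o+uX_\nu\big)\Big],\tag{4}$$
where $X_\mu=r/2-b+m\zeta_\mu+\sigma\xi_\mu+v_\mu$.

To recover the formula of Loffredo et al., take $n=0$ and $c=1$. The metric is then irrelevant, so we may take $\boldsymbol\gamma=0$, which forces $m=0$. The functions $-2e_\pm$ are their $G_\pm$. Write $p^2/2T=\sup_{\hat p}(\hat pp-\hat p^2T/2)$. Stationarity in $p$ gives $p=\hat px$. With $\hat q=-\hat p^2$, $\hat k=\lambda$ and the sign of $\hat r$ reversed, the action in (1) becomes
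$$-\tfrac12\big(G_S-Q\hat k+\alpha^+G_++\alpha^-G_-\big).$$

Their spherical constraint $\|\mathbf J\|^2=QL$ is covered whenever some $\lambda>0$ gives $2\mathcal S/\lambda=Q$. Indeed, rescaling the SVM solution onto the sphere then changes $\mathcal L$ by $o_{\mathbb P}(L)$, so the theorem applies to every spherical minimizer. For one-hot data, the SVM solution satisfies their zero-sum conditions automatically.

### 2.2. Performance metrics

For $q>0$, Theorem 2.1 gives the limiting true positive rate, true negative rate and area under the ROC curve:
$$\mathrm{TPR}=H\Big(\frac{b-r/2}{\sqrt q}\Big),\qquad\mathrm{TNR}=H\Big(\frac{-b-r/2}{\sqrt q}\Big),\qquad\mathrm{AUC}=H\Big(\frac{-r}{\sqrt{2q}}\Big).$$
The balanced accuracy is $\mathrm{BA}=(\mathrm{TPR}+\mathrm{TNR})/2$. Both $\mathrm{BA}-\frac12$ and $\mathrm{AUC}-\frac12$ have the sign of $r$.

## 3. Theoretical results on SMOTE

### 3.1. Interpolation versus duplication at large margin

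Suppose that SMOTE alone restores balance: $c=1$, $n\ge1$ is constant and $\alpha^-=(1+n)\alpha^+$. The classifier depends on $\lambda$ and $\kappa$ only through $\lambda\kappa$, so large margin is equivalent to large $\lambda$.

Let $W$ be the total weight of the root. It equals $1$, plus $1-u$ for each synthetic point that the root seeds, plus $u$ for each one of which it is the partner. Thus $\mathbb EW=1+n$. Put
$$\varsigma=-\mathbb E[\zeta w(\zeta)],\qquad\mathbf v=\boldsymbol\delta-\frac{n\varsigma}{2(1+n)}\boldsymbol\gamma,\qquad\omega=\frac{\mathbb EW^2}{(1+n)^2\alpha^+}+\frac1{\alpha^-}.$$

**Corollary 3.1.** *In this setting, $q>0$ for large $\lambda$, and*
$$\lim_{\lambda\to\infty}\frac r{\sqrt q}=\lim_{L\to\infty}\frac{\boldsymbol\delta\cdot\mathbf v/L}{\sqrt{\mathbf v^\top C\mathbf v/L+\omega\operatorname{tr}C^2/L}} .\tag{5}$$
*If each positive example is instead given multiplicity $1+n$, the same formula holds with $\mathbf v=\boldsymbol\delta$ and $W=1+n$.*

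The proof is in Appendix D. In case (i) of (A2), $\varsigma=\tau$. In case (ii), $\varsigma$ is the limit of $h\,|H'(t)|/\big(H(t)\sqrt{1+h^2}\big)$. For growing $k$, the Poisson description of the tree gives
$$\mathbb EW^2=(1+n)^2+\frac{5n}{12}+\frac{n^2}4\operatorname{Var}w(\zeta).$$

Under SMOTE, $W$ is never constant. Hence, if $\boldsymbol\gamma=0$ and $\|\boldsymbol\delta\|^2\gtrsim L$, SMOTE has strictly smaller limiting AUC than duplication for all large $\lambda$. This applies to cosine neighbours and to Gaussian data.

### 3.2. Two moments do not determine performance

Take one-hot data with $Q=2$ and frequencies $(1\pm m_0)/2$ at every site in the positive class, where $0<m_0<1$. Use Euclidean neighbours, with $k/P$ tending to any value in $(0,1)$. A direct computation gives
$$h^2=\frac{m_0^2}{1-m_0^2},\qquad\gamma_i=\frac{\sqrt{1-m_0^2}}2\,(-1,1),$$
so $\varsigma>0$. Choose $\boldsymbol\delta=d\,\boldsymbol\gamma$ with $0<d<n\varsigma/(2+2n)$.

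By (5), $r<0$ for all large $\lambda$. Both BA and AUC then converge to values strictly below $1/2$. Gaussian data with the same $\mathbf M$, $\boldsymbol\delta$ and $C$ have $\boldsymbol\gamma=0$, so for them both limits are strictly above $1/2$.

The reason is that partners tend to have small centred norm. For skewed data this displaces them along $-\boldsymbol\gamma$, on the same scale as the shift between the classes.

## 4. Discussion and perspectives

Under SMOTE the test scores remain Gaussian, but their parameters depend on the local structure of the neighbour graph, and on higher moments through $h$ and $\boldsymbol\gamma$.

The result has limits. It does not cover $ht\to\infty$, which includes Euclidean neighbours with fixed $k$ on Gaussian data. Non-Gaussian data must have independent blocks, a restriction that the replica calculation does not impose. We obtain no convergence rate and report no experiments. Natural next steps are unequal class covariances and samplers that also use neighbours from the other class.

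## References

Ahmad, T., Kalan, M. M., Portier, F., and Stupfler, G. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472, 2025.

Aldous, D. and Steele, J. M. The objective method. In *Probability on Discrete Structures*. Springer, 2004.

Blagus, R. and Lusa, L. SMOTE for high-dimensional class-imbalanced data. *BMC Bioinformatics*, 14:106, 2013.

Chatterjee, S. A generalization of the Lindeberg principle. *Ann. Probab.*, 34, 2006.

Chawla, N. V., Bowyer, K. W., Hall, L. O., and Kegelmeyer, W. P. SMOTE: synthetic minority over-sampling technique. *JAIR*, 16, 2002.

Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41, 2013.

Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B., and Zdeborová, L. Universality laws for Gaussian mixtures in generalized linear models. *NeurIPS*, 2023.

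El Karoui, N. On the impact of predictor geometry on the performance of high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*, 170, 2018.

Holroyd, A. E., Martin, J. B., and Peres, Y. Stable matchings in high dimensions via the Poisson-weighted infinite tree. arXiv:1708.04519, 2017.

Loffredo, E., Pastore, M., Cocco, S., and Monasson, R. Restoring balance: principled under/oversampling of data for optimal classification. arXiv:2405.09535, 2024.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborová, L. Learning Gaussian mixtures with generalized linear models. *NeurIPS*, 2021.

Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Mallory, M. E., Huang, K. H., and Austern, M. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752, 2025.

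Montanari, A. and Saeed, B. Universality of empirical risk minimization. arXiv:2202.08832, 2022.

Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

Saulis, L. and Statulevičius, V. A. *Limit Theorems for Large Deviations*. Kluwer, 1991.

Suzuki, I., Hara, K., Shimbo, M., Saerens, M., and Fukumizu, K. Centering similarity measures to reduce hubs. *EMNLP*, 2013.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 64, 2018.

Xia, E. and Klusowski, J. M. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

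Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

## A. Details on the neighbour graph

### A.1. Conventions

Write $a=\sum_ia_i$ as a sum over sites. In the *Gaussian model*, every block $(z_i,a_i)$, in both classes, is replaced by a centred Gaussian vector with the covariance it has in the positive class. The variables $g_{\mu\nu}=g_{\nu\mu}$ are replaced by standard normal variables, independent of each other and of everything else. Neighbours are ranked by the base scores. Appendices A and B.1 apply to both the original and the Gaussian model.

A *design* is a list of multiplicities and of triples $(\mu,\nu,u)$. Let $d_\mu$ be $c_\mu$ plus the number of triples containing $\mu$. Call the design *regular* if $\sum d_\mu^3=O_{\mathbb P}(L)$. If $d'_\mu\le d_\mu$ counts only $\eta L$ selected terms of a regular design, then
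$$\|d'\|^2\le\Big(\sum d'_\mu\Big)^{1/2}\Big(\sum d_\mu^3\Big)^{1/2}=O_{\mathbb P}(\eta^{1/2}L).\tag{6}$$
Since $|\partial_\mu\mathcal F|\le d_\mu$, Cauchy–Schwarz gives the following property.

**(R)** For a regular design, $\mathcal F$ is $O_{\mathbb P}(\sqrt L)$-Lipschitz. Uniformly over $\|X\|=O(\sqrt L)$, any $\eta L$ of its terms sum to $O_{\mathbb P}(\eta^{1/4}L)$.

With high probability (w.h.p.), the matrix with rows $\mathbf z_\mu$ has operator norm $O(\sqrt L)$. If $\mathcal L\le\mathcal L(0,0)+L$, the penalty gives $\|\mathbf J\|=O(\sqrt L)$, and the terms $c_\mu\ell(X_\mu)$ then give $b=O(1)$. We may therefore work in
$$\Theta_0=\{\|\mathbf J\|\le R_0\sqrt L,\ |b|\le R_0\}$$
for a large constant $R_0$. On this set, $\|X\|=O(\sqrt L)$.

We realize the choice of partners as follows. For fixed $k$, each synthetic point draws a uniform rank in $\{1,\dots,k\}$. For growing $k$, it gives every $\nu$ an independent uniform *priority* in $[0,1]$, and takes the neighbour of least priority.

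In moment bounds for counts, we discard events whose probability is smaller than every power of $L$. By Bernstein's inequality, outside such an event all points are *typical*, meaning that
$$\max_i|z_i|\le\log L,\qquad|\mathbf z^\top C\mathbf z-\operatorname{tr}C^2|\le\sqrt L\log L,\qquad|\mathbf z\cdot\mathbb E[a\mathbf z]|\le\log L .$$
Here and below, neighbour estimates concern positive points only.

Let $\bar{\mathbf z}$ be the empirical mean of the positive class. Outside another such event, $\mathbf z_\mu\cdot\bar{\mathbf z}$ and $g_{\mu\nu}$ are $O(\log L)$, $\|\bar{\mathbf z}\|=O(1)$, and $\|\mathbf z_\mu\|^2=\operatorname{tr}C+O(\sqrt L\log L)$. The centred cosine, multiplied by $\operatorname{tr}C/\sqrt{\operatorname{tr}C^2}$, is thus $g_{\mu\nu}+O(L^{-1/3})$. For both metrics, the true scores are therefore within $O(L^{-1/3})$ of the base scores.

### A.2. Tail estimates

Put $\vartheta=1+|t|$ and $\bar h=\sqrt{1+h^2}$. For real $j>0$, define $t_j$ by $H(t_j)=\min(1,jk/P)$.

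**Lemma A.1.** *Fix $j_0>0$ and $A_0>0$. Uniformly over typical conditioning points and $|\epsilon|\le2/\log L$,*
$$\mathbb P(g_{\mu\nu}-a_\nu>\bar ht_j+\epsilon\mid\text{point }\mu)=(1+o(1))H(t_j),\qquad j\ge j_0,\tag{7}$$
$$\mathbb P(g_{\mu\nu}-a_\nu>\bar ht_j+\epsilon\mid\text{point }\nu)\lesssim\frac{jk}P\,e^{\vartheta|a_\nu|},\qquad j\ge1,\tag{8}$$
$$\mathbb Ee^{A_0\vartheta|a|}=O(1).\tag{9}$$

*Proof.* We use Cramér's theorem in cumulant form (Saulis & Statulevičius, 1991, Lemma 2.3). It states that if $S$ is standardized and its cumulants of order $l\ge3$ are at most $l!/\Lambda^{l-2}$ in absolute value, with $\Lambda\to\infty$, then $\mathbb P(S>s)\sim H(s)$ uniformly for $s\le o(\Lambda^{1/3})$.

Given a typical $\mathbf z_\mu$, the variable $g_{\mu\nu}-a_\nu$ is a sum of $L$ independent centred terms of sub-exponential norm $O(L^{-1/2}\log L)$. Its variance is $\bar h^2+O(L^{-1/2}\log L)$. The theorem applies with $\Lambda\gtrsim\sqrt L/\log^3L$. Since $t_j\le O(\sqrt{\log L})$, this proves (7).

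In the same way, $g_{\mu\nu}$ has asymptotically normal tails given $\mathbf z_\nu$. For $t_j\ge0$, (8) follows from $H(s-s')\le H(s)e^{(1+s)s'}$, valid for $s,s'\ge0$. For $t_j<0$ it is trivial.

Finally, $\log\mathbb Ee^{sa}=s^2h^2/2+O(|s|^3/\sqrt L)$ for $|s|=O(\vartheta)$, and $h\vartheta=O(1)$ by (A2). This gives (9). In the Gaussian model the normal tails are exact. ∎

### A.3. Regularity and sparse approximation

Call a synthetic point *stable* if its partner is the same for every array of scores within $1/\log L$ of the base scores.

For $K\ge1$ we define a *sparse design*. Let $\varepsilon=\log^{-4}L$. Add $\varepsilon\varrho_{\mu\nu}$ to the base score of each ordered pair, where the $\varrho_{\mu\nu}$ are independent standard logistic variables.

- For fixed $k$, all ordered pairs are *probed*, and the threshold is $\bar ht_K$.
- For growing $k$, the pair $(\mu,\nu)$ is probed if $\nu$ has priority at most $K/k$ for some synthetic point seeded by $\mu$. The threshold is $\bar ht_1$.

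An *arc* is a probed pair whose noisy score exceeds the threshold. Let $\deg\mu$ count the arcs into and out of $\mu$.

For fixed $k$, a synthetic point takes the arc of its assigned rank among those leaving its seed. For growing $k$, it takes the arc of least priority, provided that this priority is at most $K/k$. If there is no such arc, the point is omitted.

**Lemma A.2.**

1. *The true design is regular.*
2. *Each synthetic point is stable with probability $1-o(1)$.*
3. *For fixed $K$, $\mathbb E(\deg\mu)^3=O(1)$, so the sparse design is regular. A synthetic point receives a wrong partner with probability $o(1)$, and is omitted with probability $o_K(1)+o(1)$, where $o_K(1)\to0$ as $K\to\infty$. The same holds without the noise.*

*Proof.* (1) Let $j(\mu)$ be the least integer $j\ge1$ such that at least $k$ base scores of $\mu$ exceed $\bar ht_j$. By (7) and the Chernoff bound, $\mathbb P(j(\mu)=j)\lesssim e^{-j/10}$.

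Let $D_{\nu,j}$ count the points $\mu$ with $j(\mu)=j$ that have $\nu$ among their $k$ neighbours. Take $\nu$ uniformly at random. Then $\mathbb E(D_{\nu,j}/k)\lesssim e^{-j/10}$.

Each counted $\mu$ satisfies $g_{\mu\nu}-a_\nu>\bar ht_j-2/\log L$. These events are independent given point $\nu$, so (8) and (9) give $\mathbb E(D_{\nu,j}/k)^5\lesssim j^5$. By Cauchy–Schwarz,
$$\mathbb E(D_{\nu,j}/k)^3\lesssim j^{5/2}e^{-j/20}.$$
By Minkowski's inequality, $D_\nu=\sum_jD_{\nu,j}$ satisfies $\mathbb E(D_\nu/k)^3=O(1)$. Given the neighbour lists and the $n_\mu$, the number of times $\nu$ is chosen is a sum of independent Bernoulli variables, with mean at most $RD_\nu/k$. This proves regularity.

(2) For fixed $k$, (7) shows that the number of base scores above $\bar ht_j$ converges, as a process in $j$, to a Poisson process of rate $k$. Shifting the threshold by $2/\log L$ changes $j$ by a factor $1+o(1)$. Hence w.h.p. the top $k+1$ scores are more than $2/\log L$ apart.

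For growing $k$, fix a small $\eta>0$. Let $B_\pm$ be the set of points with base score above $\bar ht_{1\pm\eta}$. By (7) and the law of large numbers, $|B_\pm|/k\to1\pm\eta$, also after shifting the thresholds by $2/\log L$. So w.h.p. every perturbed neighbour list lies between $B_-$ and $B_+$. The synthetic point is stable if the element of least priority in $B_+$ belongs to $B_-$. This has probability tending to $(1-\eta)/(1+\eta)$. Let $\eta\to0$.

(3) Condition on point $\mu$ and on the $n_\nu$. The outgoing arcs are independent, each with probability $O(1/L)$ by (7). The incoming arcs are independent, each with probability $O(e^{\vartheta|a_\mu|}/L)$ by (8). Now (9) bounds the third moment.

The noise is at most $\log^{-2}L$ outside a negligible event. For fixed $k$, a stable point thus receives its true partner or none. It is omitted only if an asymptotically $\mathrm{Poisson}(kK)$ count is below $k$. For growing $k$, the set of points above the threshold also lies between $B_-$ and $B_+$, so the argument in (2) applies. The probability of omission tends to $e^{-K}$. ∎

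## B. Details on the decoupling

### B.1. The weights are spread over the sites

**Lemma B.1.** *Every minimizer of $\mathcal L$ up to $o_{\mathbb P}(L)$ satisfies $\max_i|\hat J_i|=o_{\mathbb P}(\sqrt L)$.*

*Proof.* Remove the contribution of site $i$ from the base scores. This changes them by $O(L^{-1/3})$, uniformly in $i$. Keep the synthetic points whose partner is the same for all arrays within $1/(2\log L)$ of these new scores.

The resulting design is independent of the data at site $i$. W.h.p., for all $i$, it is contained in the true design and contains all stable points. Let $\mathcal L_i$ be its objective, still using all the sites. By Lemma A.2 and (R),
$$\max_i\sup_{\Theta_0}|\mathcal L-\mathcal L_i|=o_{\mathbb P}(L).$$
By strong convexity in $\mathbf J$, the minimizer of $\mathcal L_i$ is within $o_{\mathbb P}(\sqrt L)$ of $\hat{\mathbf J}$, uniformly in $i$.

Now minimize $\mathcal L_i$ under the constraint $J_i=0$. Choose a subgradient $(\pi_\mu)$ of the loss that certifies optimality, as a function of variables independent of site $i$. Then $|\pi_\mu|\le d_\mu$, and convexity gives
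$$\mathcal L_i(\mathbf J,b)\ge\min_{J_i=0}\mathcal L_i+f_i\cdot J_i+\frac\lambda2|J_i|^2,\qquad f_i=\sum_\mu\pi_\mu\Big(\frac{\delta_i}{2L}+\frac{y_\mu z_{\mu i}}{\sqrt L}\Big).$$
The minimizer of $\mathcal L_i$ therefore has $|J_i|\le2|f_i|/\lambda$. Sub-Gaussian tails and a union bound give
$$\max_i|f_i|=O(\max_i|\delta_i|)+O_{\mathbb P}(\log L)=o_{\mathbb P}(\sqrt L).\qquad∎$$

### B.2. Smoothing the neighbour search

**Lemma B.2.** *Let $Y_e=\max(s_e+\varepsilon\varrho_e,t_*)$, where $e$ ranges over a finite set and the $\varrho_e$ are independent standard logistic variables. Let $F$ be measurable with $|F|\le1$. Suppose that $F(Y)=0$ whenever more than $D$ coordinates exceed $t_*$. Then $\Psi(s)=\mathbb EF(Y)$ satisfies*
$$\sum_{e_1,\dots,e_l}|\partial_{e_1}\cdots\partial_{e_l}\Psi|=O_D(\varepsilon^{-l}),\qquad l\le3,$$
*uniformly in $s$, $t_*$ and the number of coordinates.*

*Proof.* Let $f_e$ be the density of $Y_e$ with respect to Lebesgue measure plus a unit mass at $t_*$. Put $\psi_e=\mathbb P(Y_e>t_*)$ and $\Lambda=\sum_e\psi_e$.

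Above $t_*$, the logistic density gives $|\partial_{s_e}^l\log f_e|\lesssim\varepsilon^{-l}$. At $t_*$ we have $f_e=(1+e^{(s_e-t_*)/\varepsilon})^{-1}$, so $|\partial_{s_e}^l\log f_e|\le\psi_e\varepsilon^{-l}$.

Differentiating $\prod_ef_e$ therefore bounds the required sum by a constant times
$$\varepsilon^{-l}(1+D+\Lambda)^3\,\mathbb P(\text{at most }D\text{ exceedances}).$$
The last probability is at most $e^{D-\Lambda/2}$. ∎

### B.3. Comparison with the Gaussian model

**Proposition B.3.** *Let $\Theta\subset\Theta_0$ be a deterministic nonempty compact set on which $\max_i|J_i|\le\eta_L\sqrt L$, where $\eta_L\to0$. Let $\psi$ be bounded, with two bounded derivatives. Then the values of $\mathbb E\psi(\min_\Theta\mathcal L/L)$ in the original and Gaussian models differ by $o(1)$.*

*Proof.* **Step 1: approximations.** We make four replacements, in this order.

1. Replace $\Theta$ by a net of $e^{O(L)}$ of its points, with small fixed mesh in $(\mathbf J/\sqrt L,b)$.
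2. Replace the design by the sparse design.
3. Replace $\ell$ by a function within $1/B$ of $\min(\ell,B)$ that has three bounded derivatives. Only $O_{\mathbb P}(L/B)$ terms are affected by the truncation.
4. Replace the minimum of the resulting objective $\tilde{\mathcal L}$ by $\Phi=-\beta^{-1}\log\sum_\theta e^{-\beta\tilde{\mathcal L}(\theta)}$.

By (R) and Lemma A.2, the total error divided by $L$ can be made arbitrarily small in probability, in both models. It suffices to compare $\mathbb E\psi(\Phi/L)$ with the mesh, $K$, $B$ and $\beta$ fixed.

**Step 2: one example at a time.** In hybrid $\mu$, the examples $1,\dots,\mu$ are original and the others are Gaussian. The variable $g_{\nu\nu'}$ is the true inner product if $\nu,\nu'\le\mu$, and an independent normal variable otherwise. We show that hybrids $\mu$ and $\mu-1$ differ by $o(1/L)$, uniformly in $\mu$.

The bound on $\mathbb E(\deg\mu)^3$ holds in the hybrids too. For pairs with an independent normal $g$, use (8) for incoming arcs, and its average under (9) for outgoing arcs.

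Delete example $\mu$ and all its arcs. This gives a free energy $\Phi^0$ and a Gibbs average $\langle\cdot\rangle$ that are common to the two hybrids. Restoring the example changes only its own terms and the terms of seeds with an arc into $\mu$. It thus adds an energy $V(\theta)$ with $|V|\lesssim1+\deg\mu$, and
$$\Phi-\Phi^0=-\beta^{-1}\log\langle e^{-\beta V}\rangle .$$
Taylor's formula gives
$$\mathbb E\psi(\Phi/L)=\mathbb E\psi(\Phi^0/L)+L^{-1}\mathbb E\big[\psi'(\Phi^0/L)(\Phi-\Phi^0)\big]+O(L^{-2}).$$

The event $\deg\mu>D$ contributes $O(1/D)$ to the last expectation. On its complement, $\langle e^{-\beta V}\rangle$ lies in a fixed compact subset of $(0,\infty)$, where the logarithm is a uniform limit of polynomials. Powers of this average are averages over independent replicas from $\langle\cdot\rangle$.

Condition on everything except the data of example $\mu$, the $g_{\mu\nu}$ with $\nu<\mu$, and the noises and priorities of pairs involving $\mu$. Neither $\Phi^0$ nor $\langle\cdot\rangle$ depends on these variables. It suffices to show that, for fixed $l$ and $D$, the conditional expectations of
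$$F(Y,Z)=\mathbf 1\{\deg\mu\le D\}\prod_{j=1}^le^{-\beta V(\theta^j)}\tag{10}$$
in the two hybrids differ by $o(1)$, uniformly over $\theta^1,\dots,\theta^l\in\Theta$. Here $Y$ collects the thresholded noisy scores of the probed pairs involving $\mu$, and $Z^j=\mathbf J^j\cdot\mathbf z_\mu/\sqrt L$. The function $F$ and its first three derivatives in $Z$ are bounded.

For a negative example there are no scores, and the claim is Lyapunov's central limit theorem. Assume from now on that $\mu$ is positive.

**Step 3: exceptional neighbours.** With probability $1-o(1)$, the positive examples $\nu<\mu$ have the following properties:

- they are typical, and their matrix has norm $O(\sqrt L)$;
- $|\mathbf z_\nu^\top C\mathbf z_{\nu'}|\le L^{2/3}$ for $\nu\ne\nu'$;
- $\max_\nu e^{\vartheta|a_\nu|}\le L^{1/10}$, by (9).

Work on this event. In hybrid $\mu$,
$$\sum_{\nu<\mu}\operatorname{Cov}(g_{\mu\nu},Z^j)^2=\sum_{\nu<\mu}\frac{(\mathbf z_\nu^\top C\mathbf J^j)^2}{L\operatorname{tr}C^2}=O(1).$$
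Thus only $O(L^{2/3})$ indices $\nu$ have one of these covariances larger than $L^{-1/3}$ in absolute value.

By (7) and (8), averaged over the priorities, each such $\nu$ is joined to $\mu$ by an arc with probability $O(L^{-9/10})$, in either hybrid. Deleting these pairs changes the expectation of (10) by $o(1)$. Delete them, and then condition on the priorities.

**Step 4: replacement.** Average $F$ over the logistic noises. The result is a smooth function of $\big((g_{\mu\nu})_{\nu<\mu},a_\mu,Z\big)$. Each score involves at most one $g_{\mu\nu}$ and possibly $a_\mu$. By Lemma B.2, its derivatives of total order at most three, of which $j$ are taken in $(g,a_\mu)$, have $\ell^1$ norm $O(\varepsilon^{-j})$.

All the arguments are linear in the independent blocks $(z_{\mu i},a_{\mu i})$. Replace these blocks one at a time by Gaussian blocks with the same covariance. Terms of order at most two cancel in Taylor's formula, so the total error is at most a constant times
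$$\sum_{i=1}^L\Big(\frac{\log L}{\varepsilon\sqrt L}+\sum_{j\le l}\frac{|J_i^j|}{\sqrt L}\Big)^3=O\Big(\frac{\log^{15}L}{\sqrt L}+\eta_L\Big).$$

The arguments are now jointly Gaussian. The pair $(a_\mu,Z)$ has the same covariance as in hybrid $\mu-1$. By typicality and Step 3, the covariance of the remaining $g_{\mu\nu}$ is entrywise within $O(L^{-1/3})$ of the identity, and their covariances with $(a_\mu,Z)$ are $O(L^{-1/3})$.

Gaussian interpolation bounds the remaining difference by the largest difference between covariance entries, times the $\ell^1$ norm of the Hessian. This is $O(L^{-1/3}\varepsilon^{-2})=o(1)$, which proves the claim about (10). Summing over $\mu$ completes the proof. ∎

## C. Details on the Gaussian model

In the Gaussian model, write $a_\mu=h\zeta_\mu$ for positive points. Use auxiliary normal marks $\zeta_\mu$ for negative points, or when $h=0$. Then, in law,
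$$X=\frac{r(\mathbf J)}2\mathbf 1-b\,y+m(\mathbf J)\,\zeta+\frac{GC_\perp^{1/2}\mathbf J}{\sqrt L},\qquad r(\mathbf J)=\frac{\boldsymbol\delta\cdot\mathbf J}L,\quad m(\mathbf J)=\frac{\boldsymbol\gamma\cdot\mathbf J}L.\tag{11}$$
The standard Gaussian matrix $G$ is independent of $\zeta$ and of the design. Let $\xi$ and $\boldsymbol\chi$ be further independent standard Gaussian vectors, and put
$$\sigma(\mathbf J)=\frac{\|C_\perp^{1/2}\mathbf J\|}{\sqrt L},\qquad p(\mathbf J)=\frac{\boldsymbol\chi^\top C_\perp^{1/2}\mathbf J}L .$$

### C.1. Entropic term

Let $\mathcal S_L(s,r,m,p)$ be the minimum of $\lambda\|\mathbf J\|^2/2L$ subject to $\sigma(\mathbf J)^2\le s$ and to prescribed values of $r(\mathbf J)$, $m(\mathbf J)$ and $p(\mathbf J)$. This function is convex and lower semicontinuous. Its conjugate at $(-\hat x/2,\hat r,\hat m,\hat p)$ is infinite for $\hat x<0$. For $\hat x\ge0$ it equals
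$$\frac1{2L}\big\|A^{-1/2}(\hat r\boldsymbol\delta+\hat m\boldsymbol\gamma+\hat pC_\perp^{1/2}\boldsymbol\chi)\big\|^2 .$$
By Gaussian concentration and (A3), this converges almost surely to
$$\tfrac12(\hat r,\hat m)U(\hat x)(\hat r,\hat m)^\top+\tfrac12\hat p^2T(\hat x).$$

We use two facts from Rockafellar & Wets (1998, Theorems 7.17 and 11.34). Convex functions that converge on a dense set to a proper closed convex function, whose domain has nonempty interior, epi-converge to it. Conjugation preserves epi-convergence of proper closed convex functions.

Hence $\mathcal S_L$ epi-converges to $\mathcal S$, with $s=\sigma^2$. That is, $\liminf\mathcal S_L\ge\mathcal S$ along every convergent sequence of arguments, and every point is the limit of some sequence along which $\mathcal S_L\to\mathcal S$.

By (2), $\mathcal S$ is homogeneous of degree two in $(\sigma,r,m,p)$, and coercive in $(r,m,p)$. Since $T$ is decreasing, for all real $p$,
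$$\mathcal S(\sigma,r,m,p)\ge\mathcal S(\sigma,r,m,0)+\frac{p^2}{2T(0)}.\tag{12}$$

### C.2. Energetic term

**Lemma C.1.** *In the Gaussian model, the empirical average over positive points of any local rule converges in probability to its expectation on the tree of Sec. 2.1.*

*Proof.* Consider first the sparse design without noise. Given the marks, arcs on different unordered pairs are independent.

For fixed $k$, the lengths $PH(g_{\mu\nu})$ are independent and uniform on $[0,P]$. For each fixed $j$, the inequality $g_{\mu\nu}-h\zeta_\nu>\bar ht_j$ says that the length is less than $jk\,w(\zeta_\nu)(1+o(1))$. The limiting arcs are therefore those with $\text{length}/w(\zeta_\nu)<kK$, and they are ranked by this ratio.

For growing $k$, a given $\nu$ passes both the priority test and the score test of a given synthetic point with probability
$$\frac Kk\,H(\bar ht+h\zeta_\nu)\sim\frac{Kw(\zeta_\nu)}P .$$
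The probability that a given point lies in a pair that passes for two synthetic points is $O(1/k)$, which vanishes. Each synthetic point chooses uniformly among its passing candidates.

In both cases the intensities converge in $L^1$, by (8) and (9). Exploring a bounded number of generations from two uniform roots thus gives, in total variation, two independent marked Poisson trees. By Chebyshev's inequality, empirical averages converge. The limit is the tree of Sec. 2.1 with some synthetic points removed. For fixed $k$, these are the points with $\text{length}/w\ge kK$. For growing $k$, each is removed independently with probability $e^{-K}$.

As $K\to\infty$, these trees increase to the full tree. Its expected degree is at most $2\mathbb En$, so it is locally finite. By Lemma A.2, the sparse and true designs differ in a fraction of edges that vanishes as $K\to\infty$. By regularity and Hölder's inequality, a set of $\eta P$ vertices has $O_{\mathbb P}(\eta^{2/3}P)$ neighbours. Hence the fraction of affected balls of any fixed radius also vanishes. ∎

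Put $X^0=\frac r2\mathbf 1-by+m\zeta+\sigma\xi$ and $e=\alpha^+e_++\alpha^-e_-$.

**Lemma C.2.** *In probability, uniformly on compact sets of parameters,*
$$\frac1L\min_{\|v\|\le p\sqrt L}\mathcal F(X^0+v)\longrightarrow\mathcal E(\sigma,r,m,b,p).\tag{13}$$

*Proof.* We first show that
$$e_L(x)=\frac1L\min_v\Big[\mathcal F(X^0+v)+\frac{\|v\|^2}{2x}\Big]\longrightarrow e(x).$$
The problem splits between the classes, and the negative class follows from the law of large numbers.

For the positive class, the energy per point of any local rule converges to the expectation in (4). This follows from Lemma C.1, with (R) controlling the large terms. It gives the upper bound.

For the lower bound, delete the synthetic terms that touch a point with $d_\mu>D$. They form a fraction $O_{\mathbb P}(D^{-2})$. Replace $\ell$ by a smooth, convex, nonincreasing, 1-Lipschitz function within $1/D$ of it. The new objective has a condition number bounded independently of $L$, and its minimizer lies in $[0,x(D+R)]^P$.

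A number of projected gradient steps independent of $L$, started at zero, thus comes within $O_{\mathbb P}(P/D)$ of its minimum. The output is a local rule. Its squared norm is $O_{\mathbb P}(P)$ uniformly in $D$, because its energy is. By (R), restoring the deleted terms costs $O_{\mathbb P}(D^{-1/2}P)$. Letting $D\to\infty$ gives the lower bound.

Next, $e_L$ is convex and nonincreasing in $x$. It satisfies $0\le e_L(0)-e_L(x)\le x\|d\|^2/2L$. Raising every coordinate of $X^0$ to at least $\kappa$ shows that $e_L(x)=O_{\mathbb P}(1/x)$. The convergence is therefore uniform in $x\in[0,\infty]$.

By Lagrange duality, the left side of (13) is $\sup_x[e_L(x)-p^2/2x]$, so it converges to $\mathcal E$. Its Lipschitz constant in the parameters is $O_{\mathbb P}(1)$, which gives uniformity. ∎

By (13), $\mathcal E$ is jointly convex and Lipschitz. It is even in $\sigma$, hence nondecreasing for $\sigma\ge0$. The terms $c\,\ell$ show that it diverges as $\sigma+|b|\to\infty$ with $r,m,p$ bounded. The minimizers in (1) thus form a nonempty compact set.

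### C.3. The saddle point

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). For compact sets and a continuous function $f$, let
$$\Phi=\min_\theta\max_\pi\big[\pi^\top G\theta+f(\theta,\pi)\big],\qquad\phi=\min_\theta\max_\pi\big[\|\theta\|\,\xi^\top\pi-\|\pi\|\,\boldsymbol\chi^\top\theta+f(\theta,\pi)\big].$$
Then $\mathbb P(\Phi<s)\le2\mathbb P(\phi\le s)$. If the sets are convex and $f$ is convex–concave, then also $\mathbb P(\Phi>s)\le2\mathbb P(\phi\ge s)$. By approximation with invertible maps, $\theta$ may be replaced by a linear image of it in the Gaussian terms.

Write $\mathcal F(X)=\max_\pi[\pi^\top X-\mathcal F^*(\pi)]$, where the domain of $\mathcal F^*$ is a polytope. Apply the theorem to (11), conditionally on $\zeta$ and the design. The auxiliary objective, divided by $L$, is
$$\mathcal A_L(\mathbf J,b)=\frac{\lambda\|\mathbf J\|^2}{2L}+\frac1L\max_\pi\big[\pi^\top X^0-\sqrt L\,p(\mathbf J)\|\pi\|-\mathcal F^*(\pi)\big],$$
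where $X^0$ is evaluated at the order parameters of $\mathbf J$.

For $p(\mathbf J)\ge0$, the second term is the left side of (13). For $p(\mathbf J)<0$, it is at least its value at $p=0$. It is Lipschitz in $p$. By passing to subsequences, we may assume that all the convergences above hold almost surely.

**Value.** By C.1, (12) and Lemma C.2, $\liminf\min_{\Theta_0}\mathcal A_L\ge\mathcal V$. The same facts apply to any sequence with $\mathcal A_L\to\mathcal V$. They show that every limit point of its order parameters has $p\ge0$ and minimizes (1).

Take a minimizer $(\sigma,r,m,b,p)$ with the least $\sigma$. By C.1, there are vectors $\mathbf J^\circ$ with
$$\limsup\sigma(\mathbf J^\circ)\le\sigma,\qquad(r,m,p)(\mathbf J^\circ)\to(r,m,p),\qquad\frac{\lambda\|\mathbf J^\circ\|^2}{2L}\to\mathcal S .$$
Since $\mathcal E$ is nondecreasing in $\sigma$, $\mathcal A_L(\mathbf J^\circ,b)\to\mathcal V$. Minimality of $\sigma$ then forces $\sigma(\mathbf J^\circ)\to\sigma$.

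**Weights.** Let $(\mathbf J',b')$ be another sequence with $\mathcal A_L\to\mathcal V$. The map $\sigma(\cdot)$ is a seminorm, and $\mathcal E$ is convex and nondecreasing in $\sigma$. At the midpoint of the two sequences, therefore,
$$\mathcal A_L\le\mathcal V-\frac{\lambda\|\mathbf J'-\mathbf J^\circ\|^2}{8L}+o(1).$$
Hence $\|\mathbf J'-\mathbf J^\circ\|=o(\sqrt L)$. This proves the uniqueness of $r,m,p$, and the convergence of the order parameters and of the norm.

**Bias.** Suppose that $q>0$. We first show that $\mathcal E>0$ at the minimizer.

As $x\to\infty$, $xe(x)$ increases to a finite limit $e_\infty$. This limit is convex in $(\sigma,r,m,b)$, hence locally Lipschitz. For finite $x$ we have $xe(x)<e_\infty$. Indeed, the negative class has a nondegenerate Gaussian margin $X$, and
$$x\min_v\big[c\,\ell(X+v)+v^2/2x\big]<\ell(X)^2/2\qquad\text{whenever }\ell(X)>cx>0 .$$

If $\mathcal E=0$, then $p^2/2\ge e_\infty>0$, so $\mathcal S>0$. Multiply all five parameters by $1-\eta$. This lowers $\mathcal S$ by $(2\eta-\eta^2)\mathcal S$. The new value of $xe(x)-p^2/2$ is at most $O(\eta)$, uniformly in $x$. For any fixed $x_0$, it is negative on $x\le x_0$ once $\eta$ is small. The new $\mathcal E$ is thus $O(\eta/x_0)$. For large $x_0$ this contradicts minimality.

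Since $\mathcal E>0$, the supremum in (3) is attained at some $x\in[0,\infty)$, where $x=0$ is allowed if $p=0$. At this $x$, $e_-$ is strictly convex in $b$, being the Gaussian convolution of a convex function that is not affine. If two values of $b$ were optimal, applying this at their midpoint would give a strictly smaller value. So $b$ is unique.

### C.4. Proof of Theorem 2.1

Let $\Theta_\eta\subset\Theta_0$ be the set where one of the four quantities in the theorem, or the bias if $q>0$, is at distance at least $\eta$ from its claimed limit. By C.3 and the min-max theorem, the Gaussian model satisfies
$$\frac1L\min_{\Theta_0}\mathcal L\to\mathcal V\ \text{ in probability},\qquad\lim_{\epsilon\downarrow0}\limsup_{L\to\infty}\mathbb P\Big(\frac1L\min_{\Theta_\eta}\mathcal L\le\mathcal V+\epsilon\Big)=0 .$$

By Lemma B.1, we can choose $\eta_L\to0$ such that $\mathcal D=\{\max_i|J_i|\le\eta_L\sqrt L\}$ contains, w.h.p., the given near-minimizer and the exact minimizers of both models. Proposition B.3 applied to $\Theta_0\cap\mathcal D$ gives (1). Applied to $\Theta_\eta\cap\mathcal D$, it shows that $(\hat{\mathbf J},\hat b)\notin\Theta_\eta$ w.h.p.

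Finally, given the training set, a test pre-activation is a sum of independent terms. Its mean tends to $\pm r/2-b$, and its variance to $q$. Since $\sum_i|\hat J_i|^3/L^{3/2}\to0$, Lyapunov's theorem gives the normal limit. ∎

## D. Details on the large-margin limit

We prove Corollary 3.1. Let $W_\mu$ be the total weight of example $\mu$ in the Gaussian model, with $W_\mu=1$ in the negative class. Since $\ell(X)\ge\kappa-X$,
$$\mathcal F(X^0+v)\ge\sum_\mu W_\mu(\kappa-X^0_\mu-v_\mu).\tag{14}$$

The mark of a partner has density $w$. For fixed $k$, this follows from the Poisson mapping theorem applied to $\text{length}/w(\zeta)$. Lemma C.1 and regularity then give
$$\frac1L\sum_\mu W_\mu\zeta_\mu\to-\frac{\alpha^+n\varsigma}2,\qquad\frac{\|W\|^2}L\to(\alpha^-)^2\omega .$$
The bias cancels in (14), because the classes are balanced. Hence
$$\mathcal E\ge\alpha^-\Big(2\kappa-r+\frac{n\varsigma}{2(1+n)}\,m-\sqrt\omega\,p\Big).\tag{15}$$

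Suppose that $b=0$ and that the other parameters are $O(1/\lambda)$. Take $v=p\sqrt L\,W/\|W\|$. Then $\|X^0+v\|=O(\sqrt L/\lambda)$, so only $O_{\mathbb P}(L/\lambda)$ terms have an argument above $\kappa$. By (6), the gap in (14) is $O_{\mathbb P}(\lambda^{-5/4}L)$. At such points, (15) is therefore an equality up to $O(\lambda^{-5/4})$.

Put $\mathbf v_*=\mathbf v+\sqrt\omega\,C_\perp^{1/2}\boldsymbol\chi$. At the order parameters of $\mathbf J$, the right side of (15) is $\alpha^-(2\kappa-\mathbf v_*\cdot\mathbf J/L)$. Compare the sequence $\mathbf J^\circ$ of C.3 with the trial point $\mathbf J=\alpha^-\mathbf v_*/\lambda$, $b=0$. Completing the square gives
$$\limsup_{L\to\infty}\frac1L\Big\|\frac{\lambda}{\alpha^-}\mathbf J^\circ-\mathbf v_*\Big\|^2=O(\lambda^{-1/4}).$$
Moreover,
$$\boldsymbol\delta\cdot\mathbf v_*=\boldsymbol\delta\cdot\mathbf v+o(L),\qquad\mathbf v_*^\top C\mathbf v_*=\mathbf v^\top C\mathbf v+\omega\operatorname{tr}C^2+o(L).$$
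Since $\operatorname{tr}C^2\gtrsim L$, we obtain $q>0$ for large $\lambda$, and (5). For duplication the argument is the same, with $W_\mu=1+n$ in the positive class. ∎
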